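# Reuse: A Single Typing Rule That Approximates Every Finite Black-Box Combinator for Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear type systems for differential privacy charge a program for every call to a private function. Yet some higher-order programs, such as private hyperparameter search, make arbitrarily many calls at bounded cost. Such programs have so far been discovered and proved private one family at a time.

We give one typing rule, Reuse. A program may call an ε-differentially private closure any number of times, build candidate answers from at most $k$ results each, and choose among them with a σ-sensitive score computed from all the results. The cost is $(2k+1+4\sigma)\varepsilon$. We prove that the rule is complete up to a constant factor. Take any program over finite types that sees the data only through $n$ black-box calls and that, for every ε, turns ε-privacy into $c\varepsilon$-privacy, where $c\ge1$. One use of the rule reproduces its output distribution to total variation η at cost $O(c\varepsilon)$. The number of calls is polynomial in $n$, $1/\eta$ and the number of possible arguments; the translation need not be computationally efficient.

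We give two applications. For realizable covering tasks with error $n^{-1/2}$ after $n$ calls, bounded privacy cost is equivalent to public-coin sample compression. And on every instance, an adaptive black-box tuner with privacy factor $c$, $n$ runs and $b\le n$ score values is matched by random search with $O(bn^{c-1})$ runs.

## 1 Introduction

Differential privacy [5] suits language designers because the cost of a program can be bounded from the costs of its parts. Fuzz [20] made this into a linear type system. Duet, by Near et al. [18], extended the approach to modern privacy definitions and to machine learning, with the aim of verifying higher-order programs at state-of-the-art cost.

Both systems count calls. Fuzz charges for each use of a private function. Duet charges a loop according to its number of iterations. It also gives infinite cost to the private variables that a closure captures, because it cannot tell how often the closure will run. Its hyperparameter tuning example therefore splits the budget among all the models trained.

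Counting calls can be arbitrarily pessimistic. Liu and Talwar [12] showed that running an ε-private algorithm a geometric number of times and returning the best result costs $3\varepsilon$, however large the mean. Other combinators of this kind followed, each with its own proof. A language would have to trust each as a new primitive. Which programs can call a private closure many times at bounded cost, and can a fixed set of typing rules account for them all?

We answer both questions for black-box programs under pure differential privacy. A program can use a result in two ways. It can *keep* the result as part of its answer, or it can *consult* the result to learn about the closure's output distribution. Keeping is paid for per result. Consulting is paid for once, through sensitivity, because attaching random marks to the results turns them into a low-sensitivity vector. Our main theorem says that, up to a constant factor and a small approximation error, these are the only two possibilities.

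**Contributions.**

- We introduce the Reuse rule and prove it sound. Its ε does not depend on the number of calls (Theorem 1).
- We show that every $n$-call black-box program with privacy factor $c$ is dominated, within a factor $O_c(n^c)$, by a program making $\lfloor c\rfloor$ calls (Theorem 2).
- We prove that the rule approximates every such program over finite types, losing only a constant factor in privacy when $c\ge1$ (Theorem 3).
- We characterize the cost of realizable covering tasks by sample compression (Theorem 4). We also show that black-box adaptive tuning with a bounded privacy factor and a bounded score range beats random search only polynomially (Theorem 5).

## 2 Preliminaries

### 2.1 Background: Differential Privacy

Argument, result and output types are countable. For distributions $P,Q$, let $d(P,Q)$ be the least ε with $e^{-\varepsilon}Q\le P\le e^{\varepsilon}Q$ pointwise. They are $(\varepsilon,\delta)$-*close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. A mechanism is $(\varepsilon,\delta)$-differentially private if its output distributions on neighboring datasets are $(\varepsilon,\delta)$-close. It is ε-*private*, or *pure*, when $\delta=0$.

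**Closures.** On a fixed dataset, a closure with argument type Θ and result type $Y$ denotes a family $P=(P_\theta)_{\theta\in\Theta}$ of distributions on $Y$. Each call uses fresh randomness. We put $d(P,Q)=\sup_\theta d(P_\theta,Q_\theta)$. A *thunk* is a closure without an argument.

**Combinators.** An *$n$-call combinator* $A$ is a randomized algorithm that makes at most $n\ge1$ adaptive calls to a closure and has no other access to the data. Its output distribution is $A(P)$. It has *privacy factor* $c$ if

$$d(A(P),A(Q))\le c\cdot d(P,Q)\quad\text{whenever } d(P,Q)<\infty .$$

Equivalently, for every ε it turns every ε-private closure into a $c\varepsilon$-private mechanism. This is what a type with a symbolic privacy parameter asserts. Sequential composition gives the factor $n$.

### 2.2 Related Work

**Linear type systems.** Fuzz and Duet were discussed above. Jazz [21] defers the cost of a closure until it is applied, and charges for each application.

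**Selection from private candidates.** Liu and Talwar [12] obtained the factor 3 for random stopping. They also used the low sensitivity of a private test's log-odds. Papernot and Steinke [19] analyzed other stopping distributions and Rényi privacy. The closest work to our soundness theorem is by Cohen et al. [3], who drop calls at a secret random rate and charge about $2\varepsilon$ per selection or positive test; see also [4]. The secret rate, and its rescaling in the proof, are their ideas. We know of no completeness theorem for these frameworks.

**Adaptive tuning.** Both [12] and [19] ask whether adaptive search can be made private as cheaply as random search. DP-HyPO [22] permits adaptivity when the sampling density stays within fixed bounds of a prior. Theorem 5 bounds all black-box tuners that branch only on scores.

**Other ingredients.** Our marks are related to Poisson functional representations [9], which have been used to compress private mechanisms [13]. Theorem 2 is in the spirit of the representation of private learners by Beimel et al. [1]; here the representing distribution is itself allowed a few calls. The completeness proof uses McShane's extension formula [14] and resampling from a large pool, as in [2]. Privacy wrappers [10] address a different black box, an untrusted function evaluated on subsets of the data.

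### 2.3 Our Approach

| Approach | ε independent of number of calls | Completeness theorem |
|---|---|---|
| Fuzz [20], Duet [18] | no | no |
| Random stopping [12] | yes | no |
| Private selection and testing [3] | yes | no |
| Reuse | yes | up to constants and approximation |

The exponential mechanism [15] reduces the privacy of any first-order pure mechanism to the sensitivity of a deterministic score. Reuse does the same for black-box combinators.

The results have limits. Completeness concerns pure privacy and is relative to the sensitivity of the score. Its constants are large, and we do not bound the score's size or running time. Under approximate privacy the rule is sound, but δ grows with the number of calls.

## 3 Reuse: A Rule for Private Closures

### 3.1 Design Challenges

**Consulting results.** The log-probability of any event is ε-sensitive when the closure is ε-private. A program sees only samples, however, and the list of $n$ samples costs $n\varepsilon$. We give every result an independent exponential *mark*. The largest mark among results in a set $V$ is then roughly the logarithm of their number. By memorylessness, a change in the distribution can be imitated exactly by lowering the marks slightly.

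**Keeping results.** A result such as a trained model cannot be found in a short list fixed in advance. The candidate set must therefore depend on the results, and neighboring runs may have different candidates. A secret sampling rate lets us compare each run with a neighboring run in which the winner has no new competitors.

### 3.2 Syntax & Typing Rule

The expression

$$\mathsf{reuse}[n,k]\ \{e_1\}\ \{\kappa\Rightarrow e_2\}\ \{z,\ell\Rightarrow e_3\}$$

has a thunk $e_1$ with results in $Y$. Its second part denotes a map $C$ from tuples of at most $k$ results, including the empty tuple, to nonempty finite subsets of $Z$. Its third part denotes a real score $u(z,\ell)$. It runs as follows.

1. Draw a rate λ uniformly from $(0,1)$.
2. Fill each of $n$ slots independently with probability λ. A filled slot $i$ holds a fresh result $y_i$ and an independent mark $t_i\sim\mathrm{Exp}(1)$. The slots form the *pool*.
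3. Let $\mathcal C$ be the union of $C(y_{i_1},\dots,y_{i_j})$ over all tuples of $j\le k$ filled slots, with repetition allowed.
4. Form the *mark array*: $\ell(i,y)=t_i$ if slot $i$ holds $y$, and $\ell(i,y)=0$ otherwise.
5. Return $z\in\mathcal C$ with probability proportional to $e^{u(z,\ell)}$.

Only $z$ is released. An implementation can hide the pool size by making all $n$ calls and discarding the unused ones.

Mark arrays carry the $L^\infty$ metric. In Duet's notation, the rule for a tracked variable $x$ is

$$\frac{\{x:_{\varepsilon,\delta}\tau\}\vdash e_1:Y\qquad \{\kappa:_\infty Y^{\le k}\}\vdash e_2:\mathsf{set}^+Z\qquad \{x:_s\tau,\ z:_\infty Z,\ \ell:_\sigma\mathsf{marks}\}\vdash e_3:\mathbb R}{\{x:_{(2k+1+4\sigma)\varepsilon+2s,\ n\delta}\ \tau\}\vdash \mathsf{reuse}[n,k]\ \{e_1\}\ \{\kappa\Rightarrow e_2\}\ \{z,\ell\Rightarrow e_3\}:Z}$$

The first premise and the conclusion are privacy judgments. The other two premises are sensitivity judgments, and $\mathsf{set}^+Z$ is the type of nonempty finite sets. The last premise says that the score changes by at most $s$ between neighboring values of $x$, and that it is *σ-sensitive*:

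$$|u(z,\ell)-u(z,\ell')|\le\sigma\|\ell-\ell'\|_\infty .$$

### 3.3 Reuse by Example

**Best of many runs.** Take $k=1$ and let each result be a candidate. Score it by a large multiple of its reported quality. Then $\sigma=s=0$ and the cost is $3\varepsilon$, as in [12].

**Best ensemble.** Let every $k$ trained models propose their ensemble, and score ensembles on private validation data with sensitivity $s$. The search over all these ensembles costs $(2k+1)\varepsilon+2s$.

**Covering the output distribution.** Suppose answer $z$ fails on a set $V_z\subseteq Y$ of results. The score

$$u(z,\ell)=-\sigma\cdot\sup\big(\{0\}\cup\{\ell(i,y): i\le n,\ y\in V_z\}\big)\tag{1}$$

is σ-sensitive. It tests every candidate against the whole pool for $4\sigma\varepsilon$ in total.

### 3.4 Metatheory

All proofs are in Appendix B.

**Theorem 1 (Soundness).** *Fix $n$, $k$ and $C$. Let the thunks $P,Q$ be $(\varepsilon,\delta)$-close. Let $u,u'$ be σ-sensitive scores with $|u-u'|\le s$. Then the outputs of* reuse *on $(P,u)$ and $(Q,u')$ are $\big((2k+1+4\sigma)\varepsilon+2s,\ n\delta\big)$-close.*

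The next theorem explains why a bound on kept results loses nothing. Whatever a private combinator outputs can be guessed from a few calls.

**Theorem 2 (Domination).** *Let $A$ be an $n$-call combinator with privacy factor $c$. Put $k=\lfloor c\rfloor$ and $\gamma=k+1-c$. There is a combinator $G$ making at most $k$ calls such that, for every closure $P$ and event $E$,*

$$A(P)(E)\le B\cdot G(P)(E),\qquad B=\frac{2e(k+1)}{\gamma}\Big(\frac{2n}{\gamma}\Big)^{c}.$$

**Theorem 3 (Completeness).** *Let $\Theta,Y,Z$ be finite, let $c\ge1$ be an integer, and let $0<\eta<1$. Every $n$-call combinator $A$ with outputs in $Z$ has a translation $A'$, consisting of one* reuse *expression and post-processing, with these properties.*

1. *The rule gives $A'$ privacy factor at most $262c$, whether or not $A$ is private.*
2. *If $A$ has privacy factor $c$, then $A'(P)$ and $A(P)$ are within total variation η for every closure $P$.*
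3. *The number of calls is bounded by a fixed polynomial in $n$, $|\Theta|$ and $1/\eta$. It does not depend on $c$, $|Y|$ or $|Z|$.*

*For thunks, the factor is at most $131c$ and the number of calls is at most $\lceil100n/\eta\rceil^{12}$.*

The translation thus enforces a claimed privacy factor, up to the constant. A false claim can change the program's behavior, but cannot compromise privacy.

## 4 Case Studies

### 4.1 Learning from a Private Sampler

A *covering task* assigns a set $V_z\subseteq Y$ to each answer $z$ and designates some answers as targets. A distribution or a finite sequence is *realizable* if it avoids $V_z$ for some target $z$. A combinator has *error* α if, on every realizable thunk $P$, it returns $z$ with $P(V_z)\le\alpha$ with probability at least $2/3$. For example, $V_z$ may be the set of labeled points that classifier $z$ gets wrong. For an $n$-call combinator, the guarantee extends to thunks with $P(V_z)\le1/(100n)$ for some target $z$, at a loss of $1/100$ in probability.

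We use a public-coin form of sample compression [11]. An *$(m,k)$-scheme* is a random map $C$ from tuples of at most $k$ points to nonempty lists of at most $m^k$ answers. For each realizable sequence $S$ of at most $m$ points, the following must hold with probability at least $0.99$: some tuple κ of points of $S$ has an answer $z\in C(\kappa)$ with $V_z\cap S=\emptyset$. In other words, $k$ points and $k\log_2m$ bits describe a consistent answer.

**Theorem 4.** *Fix integers $k,c\ge1$, and let $m$ be sufficiently large in terms of them. For every covering task:*

1. *An $(m,k)$-scheme yields an $m$-call combinator with error $m^{-1/2}$ and privacy factor $38k+1$.*
2. *For $n=(m+1)^2$, an $n$-call combinator with error $n^{-1/2}$ and privacy factor $c$ yields an $(m,2c+1)$-scheme.*

Hence the least positive integer privacy factor that permits error $n^{-1/2}$ for all large $n$ is within constant factors of the least compression size that works for all large $m$.

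Moran and Yehudayoff [16] proved that every binary class of VC dimension $D$ has a compression scheme using $2^{O(D)}$ points and bits. Every such class can therefore be learned from a private sampler, in the sense above, at a privacy cost independent of the accuracy.

### 4.2 Adaptive Hyperparameter Tuning

Here the closure takes a hyperparameter θ and returns a score $v$ and a model $o$. There are $b\ge2$ possible scores and at least two possible models. A *tuner* makes $n$ calls and returns one of its runs $(\theta,v,o)$. Its choices may depend arbitrarily on the scores it has seen, but it does not inspect the models.

**Theorem 5.** *Let a tuner make $n\ge b$ calls. Let π be the distribution of the hyperparameter it returns when all scores are uniformly random.*

1. *If the tuner has privacy factor $c$, then for every closure $P$,*
$$\Pr[\text{it returns }(\theta,v,o)]\le e\,b\,n^{c-1}\,\pi(\theta)\,P_\theta(v,o).$$
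2. *Suppose only that, for $\varepsilon=\ln 6n$, closures with $d(P,Q)\le\varepsilon$ give outputs with KL divergence at most $c\varepsilon$. If on some closure the tuner returns a hyperparameter in a set $H$ with probability at least $2/3$, then $\pi(H)\ge(6n)^{-2c}/4$.*
3. *Conversely, for every integer $k\ge1$ and all large $n$, some tuner has $b=3$, has privacy factor $38k+2$, and succeeds on a family of at least $(n-1)^k/2$ closures. Each closure has a different unique best hyperparameter, which the tuner returns with probability at least $2/3$.*

The prior π depends only on the tuner. By part 1, any set of outcomes that the tuner finds with constant probability is found by random search from π in $O(bn^{c-1})$ runs. At factor 2 and bounded $b$, adaptivity therefore saves at most a constant factor. Part 3 shows that the exponent must grow linearly in $c$.

Part 2 covers tuners that multiply the Rényi or concentrated privacy parameter by at most $c$ at every budget. Indeed, $d(P,Q)\le\varepsilon$ bounds every Rényi divergence by ε, and these privacy parameters bound the KL divergence.

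## 5 Conclusion

Under pure differential privacy, a black-box program pays for the results it keeps and for the sensitivity with which it consults the rest. One typing rule expresses this accounting. Over finite types, it approximates every black-box combinator with factor $c\ge1$ at cost $O(c)$. The same analysis relates bounded cost to sample compression and bounds the benefit of adaptive tuning. The best constant in Theorem 3, and a counterpart for approximate privacy, remain open.

## A Theorems & Lemmas

We use composition and post-processing [6], and the data processing inequality for KL divergence [7].

**Lemma A.1** ([8, 17]). *If $P,Q$ are $(\varepsilon,\delta)$-close and $\delta<1$, then $P=(1-\delta)P'+\delta P''$ and $Q=(1-\delta)Q'+\delta Q''$ for some distributions with $d(P',Q')\le\varepsilon$.*

**Lemma A.2.** *If $0\le a\le1$ and $P_\theta\ge aQ_\theta$ for all θ, then every $n$-call combinator satisfies $A(P)\ge a^nA(Q)$.*

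*Proof.* The probability of a transcript contains at most $n$ factors that come from the closure. ∎

Write $\mu_{\lambda,P}$ for the law of one slot given the rate. The slot is empty with probability $1-\lambda$, and has density $\lambda P(y)e^{-t}$ at the filled state $(y,t)$.

**Lemma A.3 (Lowering marks).** *Let $d(P,Q)\le\varepsilon$ and $\lambda'=\lambda e^{-\varepsilon}$. On the common support put $\Delta(y)=\varepsilon+\ln(P(y)/Q(y))\in[0,2\varepsilon]$. Transform a slot by lowering its mark by $\Delta(y)$, emptying it if the mark is no longer positive. This maps $\mu_{\lambda,P}$ to $\mu_{\lambda',Q}$. Moreover, $\mu_{\lambda,P}\le e^{2\varepsilon}\mu_{\lambda',Q}$ on filled states.*

*Proof.* The new density at $(y,t)$ is $\lambda P(y)e^{-t-\Delta(y)}=\lambda'Q(y)e^{-t}$. The remaining mass is on the empty state. Finally, $\lambda P(y)\le e^{2\varepsilon}\lambda'Q(y)$. ∎

**Lemma A.4 (Levels).** *For $j\in\mathbb Z$ and $x\ge0$, put*

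$$g_j(x)=\frac{2^{j-1}x^2}{(x+2^j)(x+2^{j-1})}.$$

*Then $g_j$ is increasing, $\ln g_j(x)$ is 2-Lipschitz in $\ln x$, and $\sum_jg_j(x)=x$. For $x>0$ and $M\ge2$, the terms with $x/M\le2^j\le Mx$ sum to at least $(1-3/M)x$.*

*Proof.* The derivative of $\ln g_j$ with respect to $\ln x$ is $2-\frac{x}{x+2^j}-\frac{x}{x+2^{j-1}}\in(0,2)$. With $\varphi(a)=xa/(x+a)$ we have $g_j(x)=\varphi(2^j)-\varphi(2^{j-1})$, so both sums telescope. The full sum is $x$. The restricted sum is at least $\varphi(Mx/2)-\varphi(x/M)\ge(1-2/M)x-x/M$. ∎

## B Proofs

### B.1 Soundness (Theorem 1)

*Case $\delta=0$.* Fix an ordering of the tuples of at most $k$ slot indices. For a pool $w$, write $\mathcal C(w)$ for its candidates and $\ell_w$ for its mark array. The *owner* of $z\in\mathcal C(w)$ is the first tuple of filled slots that proposes $z$. Define

$$p_u(I,z\mid w)=\mathbf 1[I\text{ owns }z\text{ in }w]\cdot\frac{e^{u(z,\ell_w)}}{\sum_{z'\in\mathcal C(w)}e^{u(z',\ell_w)}} .$$

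Fix $I$ and $z$. Obtain $w'$ from $w$ by applying the map of Lemma A.3 to every slot outside $I$.

If $I$ owns $z$ in $w$, then it owns $z$ in $w'$, because its slots are intact and no new tuple is available. Also $\mathcal C(w')\subseteq\mathcal C(w)$ and $\|\ell_w-\ell_{w'}\|_\infty\le2\varepsilon$. Passing from $(u,w)$ to $(u',w')$ changes each score by at most $2\sigma\varepsilon+s$. Therefore

$$p_u(I,z\mid w)\le e^{4\sigma\varepsilon+2s}\,p_{u'}(I,z\mid w').$$

Integrate over $w$. Outside $I$, the slots of $w'$ have law $\mu_{\lambda',Q}$. Both sides vanish unless the slots of $I$ are filled. There are at most $k$ such slots, and changing the law of each costs a factor $e^{2\varepsilon}$. Hence

$$\int p_u(I,z\mid w)\,d\mu_{\lambda,P}^{\otimes n}\le e^{(2k+4\sigma)\varepsilon+2s}\int p_{u'}(I,z\mid w)\,d\mu_{\lambda e^{-\varepsilon},Q}^{\otimes n}.$$

Sum over $I$ and integrate over λ. Every nonnegative function ψ satisfies $\int_0^1\psi(\lambda e^{-\varepsilon})\,d\lambda\le e^\varepsilon\int_0^1\psi(\lambda)\,d\lambda$. This gives the bound $\varepsilon'=(2k+1+4\sigma)\varepsilon+2s$ for each output $z$. The other direction is symmetric.

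*Case $0<\delta<1$.* Let $A_u$ be the expression with score $u$, viewed as a combinator that makes all $n$ calls in advance. Decompose $P,Q$ by Lemma A.1. With probability $(1-\delta)^n\ge1-n\delta$, all calls use $P'$. By the first case and Lemma A.2,

$$A_u(P)(E)\le(1-\delta)^nA_u(P')(E)+n\delta\le e^{\varepsilon'}(1-\delta)^nA_{u'}(Q')(E)+n\delta\le e^{\varepsilon'}A_{u'}(Q)(E)+n\delta .$$

The other direction is again symmetric, and the case $\delta\ge1$ is trivial. ∎

### B.2 Domination (Theorem 2)

Pad $A$ to exactly $n$ calls and fix $y_0\in Y$. For $0<p<1$, let $P^p$ be the closure that makes a *real* call to $P$ with probability $p$ and otherwise returns $y_0$. Writing $\operatorname{logit}p=\ln\frac p{1-p}$, we have

$$d(P^p,P^q)\le\max\Big\{\Big|\ln\frac pq\Big|,\Big|\ln\frac{1-p}{1-q}\Big|\Big\}\le|\operatorname{logit}p-\operatorname{logit}q|.\tag{2}$$

Put $p_0=\gamma/(2n)$. The combinator $G$ first designates each of the $n$ calls as real, independently with probability $p_0$. If more than $k$ are designated, it designates none. It then runs $A$, answering the other calls with $y_0$. This definition does not use the privacy of $A$.

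Fix $E$ with $A(P)(E)>0$. Let $f(p)=A(P^p)(E)$, and let $J$ count the real calls. Then

$$f(p)=\sum_{S\subseteq[n]}p^{|S|}(1-p)^{n-|S|}a_S>0,$$

where $a_S$ is the probability of $E$ when exactly the calls in $S$ are real. Differentiating gives

$$\frac{d\ln f}{d\operatorname{logit}p}=\mathbb E_p[J\mid E]-np .$$

By (2) and privacy, the left side is at most $c$. So $\mathbb E_{p_0}[J\mid E]\le c+\gamma/2=k+1-\gamma/2$. Markov's inequality gives

$$G(P)(E)\ge\Pr\nolimits_{p_0}[E,\ J\le k]\ge\frac{\gamma}{2(k+1)}\,f(p_0).$$

Now put $p_1=n/(n+1)$. Lemma A.2 gives $f(p_1)\ge A(P)(E)/e$. The first inequality in (2) gives $d(P^{p_0},P^{p_1})\le\ln(2n/\gamma)$, so $f(p_0)\ge(\gamma/2n)^cf(p_1)$. Combining these three bounds proves the theorem. ∎

For thunks, $G$ can make its $k$ calls in advance. It is then a kernel $K(z\mid\kappa)$ on tuples $\kappa\in Y^k$, and

$$A(P)(E)\le B\cdot\mathbb E_{\kappa\sim P^{\otimes k}}K(E\mid\kappa).\tag{3}$$

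### B.3 Completeness (Theorem 3)

We first treat thunks. The translation imitates $A$ run on a weighted empirical distribution of the pool. Put

$$M=\lceil100n/\eta\rceil,\qquad N=M^{12},\qquad h=\ln M,\qquad \tau=M^{-13c-2}.$$

Let $K$ be the kernel of B.2, with $k=c$ and $\gamma=1$. Then $B=2e(c+1)(2n)^c\le M^c$. We use $\mathsf{reuse}[N,c]$.

**Candidates.** Every tuple proposes a dummy candidate. A tuple κ of length $c$ also proposes all pairs $(z,j)\in Z\times\mathbb Z$ with

$$\frac1{M^2|Z|}\le2^j\le M^{c+1}K(z\mid\kappa).$$

Post-processing maps $(z,j)$ to $z$, and the dummy to a fixed element of $Z$.

**Scores.** Give a filled slot with mark $t$ the weight $\min\{1,e^{2(t-9h)}\}$. For a pool $w$, let $R_w$ be the distribution of the result in a filled slot chosen in proportion to weight. For the empty pool, let $R_w$ be any fixed distribution. Define

$$x_{z,j}(\ell)=\inf_{w'}\ e^{16c\|\ell-\ell_{w'}\|_\infty}\max\{A(R_{w'})(z),\ \tau2^j\},$$

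where $w'$ ranges over all pools of $N$ slots. This number is positive. The score of $(z,j)$ is $\ln g_j(x_{z,j}(\ell))$, and the score of the dummy is $\ln(1/M)$.

**Privacy.** The function $\ln x_{z,j}$ is an infimum of $16c$-Lipschitz functions. By Lemma A.4, the score is $32c$-sensitive. The rule gives the factor $2c+1+128c\le131c$. This holds for every $A$.

From now on, assume that $A$ has privacy factor $c$.

**Good pools.** Call a pool *good* if at least $M^2/2$ of its marks are at least $9h$. When $\lambda\ge1/M$, the number of such marks is binomial with mean $N\lambda M^{-9}\ge M^2$. By Chebyshev's inequality, the pool is good except with probability $1/M+4/M^2$.

Fix a good pool $w$. Let $T$ be the set of slots with marks above $h$, and let $R_T$ be the weighted distribution restricted to these slots. Put

$$f(z)=A(R_T)(z),\qquad a(z)=\max_\kappa K(z\mid\kappa),$$

where κ ranges over $c$-tuples of results in the pool. Inequality (3), applied to $R_T$, and a count of the tuples give

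$$f(z)\le M^ca(z),\qquad\sum_za(z)\le N^c=M^{12c}.\tag{4}$$

**Claim.** *If $2^j\ge f(z)/M$, then $x_{z,j}(\ell_w)\ge(1-1/M)f(z)$.*

Consider a pool $w'$ in the infimum, and let $r=\|\ell_w-\ell_{w'}\|_\infty$.

*Case $r>h$.* The term is at least $M^{16c}\tau2^j=M^{3c-2}2^j\ge f(z)$.

*Case $r\le h$.* Every slot of $T$ is filled in $w'$ with the same result, and its weight changes by a factor of at most $e^{2r}$. Let $R'_T$ be the distribution of these slots under the new weights. Then $d(R_T,R'_T)\le4r$, so $A(R'_T)(z)\ge e^{-4cr}f(z)$.

In $w'$, at least $M^2/2$ slots of $T$ have marks at least $8h$. So $T$ has total weight at least $1/2$. The slots outside $T$ have marks at most $2h$, so their total weight is at most $NM^{-14}=M^{-2}$. Hence $R_{w'}\ge(1-2M^{-2})R'_T$. By Lemma A.2 and $2n\le M$,

$$A(R_{w'})(z)\ge(1-2n/M^2)\,e^{-4cr}f(z)\ge(1-1/M)\,e^{-4cr}f(z).$$

Multiplying by $e^{16cr}$ proves the claim.

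**Output on a good pool.** Call $e^{\text{score}}$ the *mass* of a candidate. Suppose $f(z)\ge1/(M|Z|)$. By (4), every $(z,j)$ with $f(z)/M\le2^j\le Mf(z)$ is a candidate. By the claim and Lemma A.4, these candidates have total mass at least

$$(1-1/M)^2(1-3/M)f(z)\ge(1-5/M)f(z).$$

For an upper bound, take $w'=w$ in the infimum. Since $g_j(x)\le x$, the mass of $(z,j)$ is at most $g_j(A(R_w)(z))+\tau2^j$. By Lemma A.4 and (4), the total mass, including the dummy, is at most

$$1+2\tau M^{c+1}\sum_za(z)+\frac1M\le1+\frac3M .$$

So each $z$ with $f(z)\ge1/(M|Z|)$ is returned with probability at least $(1-8/M)f(z)$. The remaining $z$ have total $f$-probability at most $1/M$. The output on $w$ is therefore within total variation $9/M$ of $A(R_T)$.

**Averaging over pools.** Condition on which slots are filled and on their marks, and suppose the pool is good. The results are still independent samples from $P$. Each draw from $R_T$ picks any given slot with probability at most $2/M^2$. So $n$ draws pick distinct slots except with probability $n^2/M^2$. Given that the slots are distinct, the draws have law $P^{\otimes n}$. Thus the average of $A(R_T)$ is within $n^2/M^2$ of $A(P)$. The total error is at most

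$$\frac{10}M+\frac{4+n^2}{M^2}\le\eta .$$

This proves the theorem for thunks.

**Closures with arguments.** Given a closure $P$, let $\hat P$ be the thunk that picks θ uniformly, calls $P_\theta$, and returns the pair. Then $d(\hat P,\hat Q)=d(P,Q)$.

Put $L=\lceil2n|\Theta|/\eta\rceil$. We define a combinator $\hat A$ for arbitrary thunks $R$ on $\Theta\times Y$. It runs $A$. To answer a call with argument θ, it draws from $R$ a number of times chosen uniformly from $\{0,\dots,L\}$. It answers with the first result labeled θ, or with $y_0$ if there is none.

Let $p=R(\{\theta\}\times Y)$. If $p=0$, the answer is always $y_0$, and the same holds for every thunk at finite distance from $R$. Otherwise the failure probability is

$$\phi(p)=\frac1{L+1}\sum_{j=0}^L(1-p)^j=\frac{1-(1-p)^{L+1}}{(L+1)p},$$

and the answer is $y$ with probability

$$R(\theta,y)\,\frac{1-\phi(p)}p+\phi(p)\,\mathbf 1[y=y_0].$$

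Both $\phi(p)$ and $(1-\phi(p))/p$ are nonincreasing, the latter because $1-\phi$ is concave and vanishes at 0. Both become nondecreasing when multiplied by $p$. So both are 1-Lipschitz on a log-log scale. The simulation therefore at most doubles $d$, and $\hat A$ is an $nL$-call combinator with factor $2c$.

On $\hat P$, some call fails with probability at most $n|\Theta|/(L+1)\le\eta/2$. Otherwise the simulation is exact. Apply the thunk case to $\hat A$ with parameters $2c$ and $\eta/2$, and run the result on $\hat P$. The privacy bound $262c$ again holds for every $A$. ∎

### B.4 Compression (Theorem 4)

*Part 1.* Draw $C$ from the scheme and run $\mathsf{reuse}[m,k]$ with score (1) and $\sigma=9k$. For each $C$, Theorem 1 gives the factor $38k+1$. The mixture over $C$ has the same factor.

Let $P$ be realizable, and condition on a rate $\lambda\ge0.1$. The pool is realizable, so with probability at least $0.99$ some candidate is consistent with it. That candidate has mass 1.

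Candidates are indexed by a tuple of slots and a list position, and there are at most $(m+1)^km^k$ indices. Fix an index, and condition on $C$ and on the slots in the tuple. This determines the candidate $z$, if there is one. Call $z$ *bad* if $P(V_z)>m^{-1/2}$.

If $z$ is bad, each other slot independently holds a point of $V_z$ with mark above $\frac14\ln m$ with probability at least $0.1m^{-3/4}$. The probability that none does is at most $\exp(-0.1(m-k)m^{-3/4})$. By a union bound, with probability $1-o(1)$ every bad candidate has mass at most $m^{-9k/4}$. Their total mass is then $o(1)$. The success probability is at least $0.9\cdot0.99-o(1)\ge2/3$.

*Part 2.* Let $K$ and $B=2e(c+1)(2n)^c$ be as in (3). For each $c$-tuple κ, let $C(\kappa)$ consist of $\lceil7B\rceil$ independent draws from $K(\cdot\mid\kappa)$. Give every other tuple one fixed answer. For large $m$, the lists have size at most $m^{2c+1}$.

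The empty sequence is trivial. Let $S$ be a nonempty realizable sequence of at most $m$ points, and let $P$ be uniform on its entries. An answer with $P(V_z)\le1/(m+1)$ is consistent with $S$. By (3), for some tuple κ from $S$, a draw from $K(\cdot\mid\kappa)$ is consistent with probability at least $2/(3B)$. So $C(\kappa)$ contains a consistent answer except with probability $e^{-14/3}<0.01$. ∎

### B.5 Tuning (Theorem 5)

Write $\bar P_\theta(v)$ for the score marginals of a closure, and $U$ for the uniform marginals.

*Part 1.* The tuner ignores models. It therefore returns $(\theta,v,o)$ with probability $\Phi_{\theta,v}(\bar P)\,P_\theta(v,o)$. Here $\Phi_{\theta,v}$ sums over the selected call and the transcript of the other calls. It is a homogeneous polynomial of degree $n-1$ with nonnegative coefficients.

Let $\bar P,\bar Q$ have full support, with $d(\bar P,\bar Q)<\varepsilon$. Fix $(\theta,v)$ and two models $o,o'$. Extend the marginals to closures by setting $P_\theta(v,o)=e^\varepsilon\xi$ and $Q_\theta(v,o)=\xi$, and using model $o'$ everywhere else. For small $\xi>0$ we have $d(P,Q)\le\varepsilon$. Privacy at the outcome $(\theta,v,o)$ gives

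$$\Phi_{\theta,v}(\bar P)\le e^{(c-1)\varepsilon}\,\Phi_{\theta,v}(\bar Q).$$

By continuity in ε, this also holds when $d(\bar P,\bar Q)\le\varepsilon$.

Now let $\bar P$ be arbitrary, and put $\bar P'=(1-1/n)\bar P+U/n$. The ratio $\bar P'/U$ lies in $[1/n,b]$, so $d(\bar P',U)\le\ln n$. Since $(1-1/n)^{n-1}\ge1/e$,

$$\Phi_{\theta,v}(\bar P)\le e\,\Phi_{\theta,v}(\bar P')\le e\,n^{c-1}\Phi_{\theta,v}(U).$$

Finally, $\pi(\theta)=\frac1b\sum_v\Phi_{\theta,v}(U)$, so $\Phi_{\theta,v}(U)\le b\,\pi(\theta)$.

*Part 2.* The law of the returned hyperparameter depends only on the marginals, so we may take the model to be constant. Put $\bar P'=(1-\frac1{6n})\bar P+\frac1{6n}U$. This changes the output by at most $1/6$ in total variation, so $H$ still has probability at least $1/2$. Also $d(\bar P',U)\le\ln6n$. Data processing, applied to membership in $H$, gives

$$\tfrac12\ln\frac1{\pi(H)}-\ln2\le c\ln6n ,$$

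which is the stated bound.

*Part 3.* Put $m=n-1$, $D=\lfloor k\log_2m\rfloor$ and $\Theta=[D]\cup\{0,1\}^D$. For each $x\in\{0,1\}^D$, define a closure whose score is $x_i$ on argument $i\in[D]$, is 2 on argument $x$, and is 0 otherwise. There are $2^D\ge m^k/2$ such closures.

The tuner uses the thunk that picks $i\in[D]$ uniformly and returns $i$ with its score. Consider the covering task with targets $z\in\{0,1\}^D$ and $V_z=\{(i,v):v\ne z_i\}$. The constant list $\{0,1\}^D$ is an $(m,k)$-scheme for it. By Theorem 4, $m$ calls and factor $38k+1$ suffice for error $m^{-1/2}$. For large $m$ this error is below $1/D$, which forces $z=x$. The tuner calls the closure once more, on $z$, and returns that run. Sequential composition gives the factor $38k+2$. ∎
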